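\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{questionbox}{colback=black!3,colframe=black!60,boxrule=0.6pt}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
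\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{No-Cloning, the Polynomial Method, and the Cost of\\
Reaching Correlated Equilibria in Quantum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a classical two-player game with $2^n$ actions each and bounded payoffs,
uncoupled no-regret dynamics reach an $\eps$-coarse correlated equilibrium in
$O(n/\eps^2)$ rounds. The same is true of quantum games with $n$-qubit
strategies if each player is given a classical description of her opponent's
state. We prove that this guarantee fails, for all uncoupled dynamics, when
the players can only exchange physical systems. For payoff observables between
$0$ and $I$, $\eps\le1/120$, and large $n$, any protocol that prepares one copy
of an $\eps$-coarse correlated equilibrium in every general-sum game must
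communicate
\[
  2^{\Omega(\min\{n,\ \sqrt n\,\eps^{-1/4}\})}
\]
qubits, even with unlimited memory and prior entanglement. Dynamics that
exchange $\mathrm{poly}(n)$ qubits per round therefore need
$2^{\Omega(\sqrt n)}$ rounds at accuracy $1/120$ and $2^{\Omega(n)}$ rounds at
accuracy $n^{-2}$. The second exponent is optimal up to a constant factor. The
obstruction is the inability to copy a strategy. If the opponent receives an
independent copy while the player keeps her own, as in the model of
Vlatakis-Gkaragkounis and Xiong, we show that time-dependent channels achieve
regret $\sqrt{nT}$ over a known horizon $T$, so that $O(n/\eps^2)$ rounds
suffice again. The lower bound combines a new family of games with the
polynomial method, and the upper bound combines the Fawzi--Renner recovery map
with Stinespring's dilation.
\end{abstract}
\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

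An equilibrium predicts behavior only if the players can find it in a
reasonable time. The usual way to test this is to study \emph{uncoupled}
dynamics, in which each player knows her own payoffs and sees the play, but is
not told the payoffs of the others~\cite{HM03}. By this test, correlated
equilibria are the main success of the theory of learning in games. This paper
asks whether that success extends to players whose strategies are quantum
systems.

\paragraph{The speed of uncoupled learning in classical games.}
Simple adaptive rules drive the empirical distribution of play to the set of
correlated equilibria in every finite game~\cite{FV97,HM00}. For the weaker
notion of \emph{coarse} correlated equilibrium (CCE), convergence is very fast.
With $2^n$ actions per player, multiplicative weights reaches accuracy $\eps$
in $O(n/\eps^2)$ rounds~\cite{CL06}.

Lower bounds come from communication complexity. Uncoupled dynamics are a
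communication protocol whose messages are the actions, so a communication lower
bound applies to all learning rules at once~\cite{CS04,HMan10}. Hart and
Mansour~\cite{HMan10} used this to show that Nash equilibria take exponentially
long to reach in games with many players, while correlated equilibria do not.
Babichenko and Rubinstein~\cite{BR17} proved a $2^{\Omega(n)}$ bound for
approximate Nash equilibria of two-player games with $2^n$ actions. For
correlated equilibria, a bound of this size is known when the accuracy is
exponentially small in $n$~\cite{GK18}.

\paragraph{No-regret learning in quantum games.}
In a quantum game, a strategy is a state of $n$ qubits and a payoff is the
expectation of an observable. Matrix multiplicative weights solves zero-sum
games of this kind~\cite{JW09}. Lin, Piliouras, Sim, and
Varvitsiotis~\cite{LPSV24} defined quantum coarse correlated equilibria and
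showed that no-regret learning reaches them in general-sum games, again in
$O(n/\eps^2)$ rounds. Quantum correlated equilibria were introduced by
Zhang~\cite{Zha12}, and Sarkar~\cite{Sar26} studies how to learn them. The rate
of~\cite{LPSV24} presumes that every round gives each player a matrix with
$4^n$ entries, computed from a description of her opponent's state.

\paragraph{Physical play and the cost of a copy.}
Vlatakis-Gkaragkounis and Xiong~\cite{VX26} proposed that a quantum player
should receive the opponent's state itself and process it by a channel. They
proved that autonomous rules with finite memory cannot converge exactly to the
best response against every stationary opponent, because the best response may
require transposing an unknown state. Their barriers concern exact convergence
with restricted memory. The finite-memory barrier also needs an assumption that
stops the opponent from signaling through his strategy. They leave approximate
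equilibria open.

Their model retains one idealization. In each round, the opponent receives an
independent copy of a player's strategy, and the player keeps the strategy too.
This costs nothing if she knows how to prepare the state. If she made it out of
systems that she received earlier, then the no-cloning theorem~\cite{WZ82}
stands in the way. We remove the idealization, allow everything else, and ask
for very little.

\begin{questionbox}
\textbf{Question:} Two players with $n$-qubit strategies know only their own
payoff observables. They have unlimited quantum memory and may signal as they
like, but a system that is sent is no longer held by its sender. \emph{Can they
reach an approximate coarse correlated equilibrium in a polynomial number of
rounds, as classical players can?}
\end{questionbox}

\subsection{Our contributions}

The answer is no. Table~\ref{tab:summary} places this result next to the models
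in which the answer is yes.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Game & What a player receives & Rounds to an $\eps$-CCE & Result\\
\midrule
Classical & the opponent's action & $O(n/\eps^2)$ & \cite{CL06}\\
Quantum & a description of his state & $O(n/\eps^2)$ & \cite{LPSV24}\\
Quantum & a free copy of his state & $O(n/\eps^2)$ & Theorem~\ref{thm:free}\\
\addlinespace
Quantum & the system that he played & $2^{\Omega(\sqrt n)}$ for $\eps=1/120$
  & Corollary~\ref{cor:dynamics}\\
 & & $2^{\Omega(n)}$ for $\eps=n^{-2}$ & \\
\bottomrule
\end{tabular}
\caption{Worst-case number of rounds for uncoupled dynamics in two-player
general-sum games, with $n$ bits or qubits per strategy and payoffs in $[0,1]$.}
\label{tab:summary}
\end{table}

\paragraph{No uncoupled dynamics reach correlated equilibria quickly.}
Our main result (Theorem~\ref{thm:main}) is a communication lower bound. Let
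$\kappa=\min\{n,\sqrt n\,\eps^{-1/4}\}$, with $\eps\le1/120$ and $n$ large. A
protocol that finds an $\eps$-CCE of every game must exchange
$2^{\Omega(\kappa)}$ qubits. The players do not have to describe the
equilibrium, only to hold one copy of it. They may share entanglement in
advance, the equilibrium may be entangled, and a success probability of
$2^{-c\kappa}$, for a small constant $c>0$, is already out of reach. Since Nash
and correlated equilibria are coarse correlated equilibria, the bound covers
them too. For $2^{-n}\le\eps\le n^{-2}$ it shows that the communication
complexity is $2^{\Theta(n)}$. To our knowledge, no lower bound superpolynomial
in $n$ and $1/\eps$ was known for this problem.

The hard games hide a sequence of vectors $x_1,\dots,x_K$ that neither player
knows. By cooperating, the players can turn two copies of $x_k$ into one copy
of $x_{k+1}$. We design payoffs under which every approximate CCE contains, with
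noticeable probability, a state from the far end of the sequence
(Section~\ref{sec:games}). Making that state in the obvious way takes about
$2^K$ transmissions, and we prove that every other way takes $2^{\Omega(K)}$
(Section~\ref{sec:lower}).

\paragraph{Free copies restore the classical rate.}
Our second result (Theorem~\ref{thm:free}) identifies the cause of the barrier.
In the model of~\cite{VX26}, for every payoff observable between $0$ and $I$ and
every horizon $T$, there is a time-dependent update rule with regret at most
$\sqrt{nT}$. The rule sees one copy of the opponent's state per round, far too
few for tomography, and every update is a channel. So the lack of descriptions
and the requirement of complete positivity do not by themselves slow learning
down. The slowdown appears when a player has to give up the system that she
plays. This result is an existence statement, and we make no claim about the
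circuit size of the rule.

\subsection{Further related work, organization, and AI disclosure}

\paragraph{Further related work.}
The idea of approximating the averaged acceptance probability of a quantum
protocol by a low-degree polynomial is due to Razborov~\cite{Raz03}; see
also~\cite{She11,HY26}. Lemma~\ref{lem:lift} is a Gaussian version of it in
which the variables are matrices. Communication problems about vectors and
subspaces were studied in~\cite{RS04,KR11}, and the symmetrization in
Lemma~\ref{lem:extension} is the argument of Nisan and Szegedy~\cite{NS94} for
the OR function. The exponential consumption of copies by iterated quadratic
maps appears in the algorithm of Leyton and Osborne~\cite{LO08}. The fact that
nonlinear evolution separates nearby states exponentially fast is used
in~\cite{AL98,LKK21}, and it underlies Lemma~\ref{lem:close}.
Aaronson~\cite{Aar09} proved that a state remains hard to clone when an oracle
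for verifying it is available. Our lower bound needs a statement of this kind
for a whole chain of states, in the communication model.

The proof of Theorem~\ref{thm:free} follows the information-theoretic analysis
of Thompson sampling~\cite{RV16} and its combination with the minimax
theorem~\cite{BDKP15}. A recovery map~\cite{FR15} takes the place of posterior
sampling. Recovery maps were combined with the chain rule, for a different
purpose, by Li and Winter~\cite{LW18}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the models and lists the standard tools.
Section~\ref{sec:warmup} recalls why classical games are easy.
Section~\ref{sec:games} constructs the hard games, Section~\ref{sec:lower}
proves the lower bound, and Section~\ref{sec:free} treats free copies.
Section~\ref{sec:conclusion} states two open problems.

\paragraph{Disclosure of AI use.}
The results, proofs, and text of this paper were produced by an AI system
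(Claude), starting from~\cite{VX26}. The authors of~\cite{VX26} were not
involved.

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces have finite dimension throughout. We write $\|\cdot\|$ for the
Euclidean norm of a vector and the operator norm of a matrix, and
$Q^\perp=I-Q$ for the complement of a projector.

\paragraph{Quantum games and coarse correlated equilibria.}
An \emph{$n$-qubit game} is a pair of observables $0\preceq R_A,R_B\preceq I$ on
$H_A\otimes H_B$, where $H_A=H_B=(\C^2)^{\otimes n}$. In the joint state
$\omega$, Alice earns $\Tr[R_A\omega]$ and Bob earns $\Tr[R_B\omega]$.
Classical games are those in which both observables are diagonal.

\begin{definition}[Coarse correlated equilibrium~\cite{LPSV24}]
A state $\omega$ with marginals $\omega_A,\omega_B$ is an \emph{$\eps$-CCE} if,
for all states $\rho$ and $\sigma$,
\[
  \Tr[R_A\omega]\ge\Tr[R_A(\rho\otimes\omega_B)]-\eps,\qquad
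  \Tr[R_B\omega]\ge\Tr[R_B(\omega_A\otimes\sigma)]-\eps .
\]
\end{definition}

\paragraph{Protocols.}
In a \emph{protocol of cost $C$}, the players start from a shared state that
does not depend on their inputs. Each applies channels that may depend
arbitrarily on her own input, and they exchange $C$ qubits in total on a fixed
schedule. For us, the inputs are $R_A$ and $R_B$, and each player outputs an
$n$-qubit system. The protocol \emph{finds an $\eps$-CCE with probability $p$}
if the joint state $\omega$ of the outputs satisfies $\omega\succeq p\,\omega'$
for some $\eps$-CCE $\omega'$.

The following factorization is standard~\cite{Kre95,LS09}.

\begin{lemma}[Factorization]\label{lem:factor}
Suppose that a protocol of cost $C$ has finitely many inputs $\alpha,\beta$, and
ends with Alice accepting or rejecting. Then its acceptance probability is
$\langle f(\alpha),g(\beta)\rangle$ for vectors of norm at most $2^C$.
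\end{lemma}

\begin{proof}
Purify the shared state to $\ket e$ and dilate all channels to isometries.
Sending a qubit is the operator
$\sum_{s\in\{0,1\}}\bra s_{\rm sender}\otimes\ket s_{\rm receiver}$. The final
state is therefore $\sum_{s\in\{0,1\}^C}(A_s\otimes B_s)\ket e$, with
contractions $A_s=A_s(\alpha)$ and $B_s=B_s(\beta)$. If $\Pi=\Pi(\alpha)$ is the
accepting measurement operator, take
$f=\bigoplus_{s,s'}(A_{s'}^\dagger\Pi A_s\otimes I)\ket e$ and
$g=\bigoplus_{s,s'}(I\otimes B_s^\dagger B_{s'})\ket e$.
\end{proof}

\paragraph{Two kinds of uncoupled dynamics.}
The first model below is the subject of the lower bound. The second is the
model of~\cite{VX26}.

\begin{definition}[Physical dynamics]\label{def:physical}
The players have memories of any size, in a joint initial state that does not
depend on the game. In round $t$, each player applies to everything she holds a
channel that depends only on $t$ and on her own payoff observable. It outputs
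her new memory and $b$ systems of $n$ qubits, the first of which is her
\emph{strategy}. All $b$ systems are then handed to the opponent. The
\emph{play} $\omega_t$ is the joint state of the two strategies when they are
sent.
\end{definition}

\begin{definition}[Dynamics with free copies~\cite{VX26}]\label{def:free}
Alice holds a state $\xi_t$ of $H_A$ and a memory, and her strategy $\rho_t$ is
its marginal on $H_A$. If Bob's strategy is $\sigma_t$, then
$\xi_{t+1}=\Phi_t(\xi_t\otimes\sigma_t)$. The initial state $\xi_1$ and the
channels $\Phi_t$ depend only on $R_A$. Bob's rule has the same form, and the
play in round $t$ is $\rho_t\otimes\sigma_t$.
\end{definition}

\paragraph{Polynomials.}
We use two classical facts; see~\cite{NS94}. \emph{Markov's inequality} says
that a real polynomial $u$ of degree at most $q$ satisfies
$\max|u'|\le(2q^2/L)\max|u|$ on any interval of length $L$.
\emph{Symmetrization} says that if $F$ is a polynomial of degree at most $q$ on
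$\{0,1\}^r$, then its average over the strings of Hamming weight $j$ agrees with
a polynomial in $j$ of degree at most $q$.

\paragraph{Gaussian vectors and matrices.}
Let $\alpha,\beta$ be jointly Gaussian real vectors, each of them standard, and
let $\Sigma=\E[\alpha\beta^\top]$. The Hermite expansion identifies a
square-integrable function $f(\alpha)$, with values in a Hilbert space, with a
sequence of symmetric tensors $\hat f_r$ of order $r$, in such a way that
$\sum_r\|\hat f_r\|^2=\E\|f\|^2$. For two such functions~\cite[Ch.~4]{Jan97},
\begin{equation}\label{eq:hermite}
  \E\,\langle f(\alpha),g(\beta)\rangle
  =\sum_{r\ge0}\bigl\langle\hat f_r,\ \Sigma^{\otimes r}\hat g_r\bigr\rangle .
\end{equation}
We also use the following bound~\cite[Thm.~II.13]{DS01}. If $G$ is an
$N\times s$ matrix of independent standard Gaussians with $s\le N$, then with
probability at least $1-2e^{-t^2/2}$,
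\begin{equation}\label{eq:singular}
  \text{all singular values of $G$ lie within $\sqrt s+t$ of $\sqrt N$.}
\end{equation}

\section{Warm-Up: Classical Games and the Doubling of Copies}\label{sec:warmup}

Definition~\ref{def:physical} is no obstacle in a classical game. We recall the
well-known argument in order to locate the step that fails for quantum games.

\begin{proposition}\label{prop:classical}
For every $T$, there are physical dynamics with $b=1$ such that
$\frac1T\sum_{t\le T}\omega_t$ is a $\sqrt{n/T}$-CCE in every classical game.
\end{proposition}

\begin{proof}
Each player runs multiplicative weights on the payoff vectors given by the
opponent's past actions, and sends a basis state drawn from her current
distribution. On every history, the regret of these distributions is at most
$\sqrt{T\ln(2^n)/2}\le\sqrt{nT}$~\cite[Thm.~2.2]{CL06}. Given the history, the
two current actions are independent. Taking expectations gives the two
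equilibrium inequalities.
\end{proof}

Here each observed action is used again in every later round. An observed
quantum state may be used up by a single response. Suppose that making one copy
of a state $x_{k+1}$ requires two copies of a state $x_k$ from the opponent, and
that the players take turns. With free copies they reach $x_K$ in $O(K)$ rounds.
Without free copies, the direct approach starts from $2^{K-1}$ copies of $x_1$.

Two things are needed to turn this observation into a theorem. First, the
payoffs must force the players to the end of the sequence. This is delicate
because a CCE lets them correlate their mistakes, and because the error in
$x_k\otimes x_k$ is about twice the error in $x_k$. A naive analysis would need
accuracy $2^{-K}$. Second, we must exclude all shortcuts, although each player
has a full classical description of her half of the game. The next two sections
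deal with these points in turn.

\section{Chain Games and Their Equilibria}\label{sec:games}

Fix a power of two $M\ge1$ and an odd integer $m\ge1$, and set
\begin{equation}\label{eq:parameters}
  \ell_j=(j-1)m+1\quad(1\le j\le2M),\qquad K=\ell_{2M},\qquad
  D=2^{2K+1},\qquad N=2^{5K}.
\end{equation}
The number $\ell_j$ has the same parity as $j$. In particular $K$ is even, and
$Mm\le K\le2Mm$. On a first reading one may take $M=1$, which suffices for
constant accuracy.

\subsection{Construction of the games}

\paragraph{Arrays and chains.}
Let $\mathcal Y_1=\R$ and $\mathcal Y_k=\R^D\otimes\R^D$ for $2\le k\le K$. An
\emph{array} is a list $Z=(Z_1,\dots,Z_K)$ of real linear maps
$Z_k:\mathcal Y_k\to\R^D$. We set $\|Z\|=\max_k\|Z_k\|$ and call $Z$ a
\emph{contraction} if $\|Z\|\le1$.

\begin{definition}[Chains]
Given unit vectors $x_1,\dots,x_K\in\R^D$, let $y_1=1$ and
$y_{k+1}=x_k\otimes x_k$. The \emph{complete chain} on these vectors is the
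array $Z_k=x_ky_k^\top$. The \emph{broken chain} is the same array with $Z_K$
replaced by $0$.
\end{definition}

\paragraph{What the players know.}
A game is specified by real isometries $U_k:\mathcal Y_k\to\R^N$ and
$V_k:\R^D\to\R^N$ for $1\le k\le K$, which we also regard as complex matrices.
We call $k$ a \emph{level}. Alice \emph{owns} the odd levels and Bob the even
ones. The owner of level $k$ knows $U_k$, and the other player knows $V_k$. We
say that $(U,V)$ \emph{encodes} $Z$ if $V_k^\dagger U_k=Z_k$ for all $k$.

Suppose that $(U,V)$ encodes a complete chain. Then $V_k^\dagger U_ky_k=x_k$ is a
unit vector, so $U_ky_k$ lies in the range of $V_k$. Hence
\begin{equation}\label{eq:intersection}
  z_k:=U_ky_k=V_kx_k,\qquad
  (V_kV_k^\dagger)(U_kU_k^\dagger)=z_kz_k^\dagger .
\end{equation}
Each player thus knows a subspace of $\C^N$. The two subspaces meet in the line
of $z_k$ and are otherwise orthogonal. A player who receives two copies of $z_k$
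can decode them with $V_k$ and encode the pair with $U_{k+1}$, which gives one
copy of $z_{k+1}$.

\paragraph{Strategies.}
A strategy consists of a \emph{label} register of dimension $M$ and $m$ data
registers of dimension $N$, for a total of $\log_2M+5Km$ qubits. Alice's labels
are the odd numbers in $\{1,\dots,2M\}$, and Bob's are the even ones. Under
label $j$, the data registers stand for the levels
\[
  \ell_j-(m-1),\ \ \ell_j-(m-3),\ \ \dots,\ \ \ell_j+(m-1),
\]
and those outside $\{1,\dots,K\}$ are ignored. If the two labels are $j$ and
$j+1$, then each level from $\ell_j$ to $\ell_{j+1}$ is present exactly once, in
the hands of its owner.

Write $[j]$ for the projector onto label $j$, and $[j,j+1]=[j][j+1]$. All the
operators below are block diagonal in the two labels.

\paragraph{Payoffs.}
The payoffs have three ingredients, which are defined for arbitrary isometries
$(U,V)$.
\begin{enumerate}
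\item \textbf{Format.} Let $Q_A$ be the projector that acts, under each of
Alice's labels, as the product of $U_kU_k^\dagger$ over the levels that she
holds. Define $Q_B$ in the same way, and let $Q=Q_AQ_B$.

\item \textbf{Checks.} Let $\Pi_3$ project $(\C^D)^{\otimes3}$ onto its
symmetric subspace. On the block $[j,j+1]$, for $\ell_j\le k<\ell_{j+1}$, define
a projector on the levels $k$ and $k+1$ by
\[
  F_k=(V_k\otimes U_{k+1})(I-\Pi_3)(V_k\otimes U_{k+1})^\dagger .
\]
This check is charged to the owner of level $k+1$. The checks charged to Alice
act on disjoint pairs of registers, so $F_A=I-\prod_k(I-F_k)$, with the product
over her checks, is a projector. It says that at least one of her checks fails.
Define $F_B$ in the same way. Set $F_A=F_B=0$ on blocks whose labels are not
consecutive.

\item \textbf{Steering.} For $j\ge2$, let $h_j$ be the product of $[j]$ and the
projector $V_{\ell_j}V_{\ell_j}^\dagger$ on level $\ell_j$. It acts on the
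player with label $j$ and is known to the other player. Let $h_1=[1]$, and put
\begin{align*}
  S_A&=\tfrac1M\bigl([1]-\tfrac1M\bigr)
     +\sum_{\substack{1<j<2M\\ j\text{ even}}}\bigl([j+1]-[j-1]\bigr)h_j,\\
  S_B&=[1]\bigl([2]-\tfrac1M\bigr)
     +\sum_{\substack{1<j<2M\\ j\text{ odd}}}\bigl([j+1]-[j-1]\bigr)h_j .
\end{align*}
The sums reward a player for being one label ahead of an opponent who holds the
right vector, and penalize her for being one label behind him. For $M=1$, both
$S_A$ and $S_B$ vanish.
\end{enumerate}
The game $\mathcal G(U,V)$ has the payoff observables
\begin{equation}\label{eq:payoffs}
  R_A=\tfrac1{30}\bigl(27I+S_A-6F_A-19Q_A^\perp\bigr),\qquad
  R_B=\tfrac1{30}\bigl(27I+S_B-6F_B-19Q_B^\perp\bigr).
\end{equation}
Since $\|S_A\|,\|S_B\|\le2$, both lie between $0$ and $I$. Each player's
observable involves only the isometries that she knows. Finally, define the
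\emph{final test}
\[
  \Theta=Q_B\,h_{2M}\,Q_B .
\]

\subsection{Every equilibrium reaches the end of the chain}

\begin{lemma}[Equilibria and the final test]\label{lem:equilibria}
If $(U,V)$ encodes a broken chain, then $\Theta=0$. If it encodes a complete
chain, then every $\eps$-CCE $\omega$ of $\mathcal G(U,V)$ satisfies
\[
  \Tr[\Theta\omega]\ge M^{-2}-60\eps .
\]
\end{lemma}

\begin{proof}
For a broken chain, $V_K^\dagger U_K=0$, so $h_{2M}Q_B=0$. Assume from now on
that the chain is complete. Write $\ev X=\Tr[X\omega]$, $S=S_A+S_B$, and
$F=F_A+F_B$. Let $\Gamma_k$ be the projector $z_kz_k^\dagger$ on level $k$.

\noindent\textbf{Step 1: the honest deviation.} Let $\rho^*$ be the strategy in
which Alice picks a uniformly random label and puts $z_k$ in each level $k$ that
she holds. It satisfies $Q_A$ with certainty. Because its label is uniform,
$S_A$ has expectation zero against every state of Bob.

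For every $w$, the operator $(V_k\otimes U_{k+1})^\dagger$ maps
$U_kw\otimes z_{k+1}$ to $(y_k^\top w)\,x_k^{\otimes3}$, which is symmetric. So
none of Alice's checks can fail when Bob's state lies in the range of $Q_B$. The
operator $\Tr_A[F_A(\rho^*\otimes I)]$ therefore lies between $0$ and $I$ and
vanishes on the range of $Q_B$, so it is at most $Q_B^\perp$. The equilibrium
condition for the deviation $\rho^*$ now gives
\[
  \ev{S_A}-6\ev{F_A}-19\ev{Q_A^\perp}\ge-6\ev{Q_B^\perp}-30\eps .
\]
The same argument applies to Bob. Adding the two inequalities and using
$Q_A^\perp+Q_B^\perp\succeq Q^\perp$, we get
\begin{equation}\label{eq:deviation}
  \ev S\ge6\ev F+13\ev{Q^\perp}-60\eps .
\end{equation}

\noindent\textbf{Step 2: the checks detect a break anywhere.} Work on a block
$[j,j+1]$, and let $\ell_j\le k<\ell_{j+1}$. From
$U_kU_k^\dagger V_k=z_kx_k^\dagger$ we obtain
\[
  QF_kQ=Q\,\bigl(\Gamma_k\otimes U_{k+1}(I-\Delta_k)U_{k+1}^\dagger\bigr),
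  \qquad
  \Delta_k=(x_k^\dagger\otimes I)\,\Pi_3\,(x_k\otimes I).
\]
If $\Pi_2$ projects $(\C^D)^{\otimes2}$ onto its symmetric subspace, then
\[
  \Delta_k=\tfrac13\bigl(I+x_kx_k^\dagger\otimes I
      +I\otimes x_kx_k^\dagger\bigr)\Pi_2 .
\]
This operator fixes $y_{k+1}=x_k\otimes x_k$ and has norm at most $\frac23$ on
its orthogonal complement. Hence $QF_kQ$ commutes with all the projectors
$\Gamma_{\ell_j},\dots,\Gamma_{\ell_{j+1}}$, and
\begin{equation}\label{eq:onecheck}
  QF_kQ\succeq\tfrac13\,\Gamma_k\Gamma_{k+1}^\perp Q .
\end{equation}
On this block $Q$ is a tensor product over the registers, and Alice's checks act
on disjoint pairs of them. So $QF_AQ=Q-Q\prod_k(I-QF_kQ)$, with the product over
her checks, and likewise for Bob. It follows that $QFQ$ also commutes with
$\Gamma_{\ell_j},\dots,\Gamma_{\ell_{j+1}}$.

Consider a joint eigenspace of these projectors inside the range of $Q$. If
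$\Gamma_{\ell_j}=1$ and $\Gamma_{\ell_{j+1}}=0$ on it, then $\Gamma_k=1$ and
$\Gamma_{k+1}=0$ for some $k$. Since $F\succeq F_k$, \eqref{eq:onecheck} shows
that $QFQ\succeq\frac13I$ on this eigenspace. On every other eigenspace,
$\Gamma_{\ell_j}-\Gamma_{\ell_{j+1}}\preceq0\preceq QFQ$. Therefore
\begin{equation}\label{eq:allchecks}
  (\Gamma_{\ell_j}-\Gamma_{\ell_{j+1}})\,Q\preceq3\,QFQ
  \qquad\text{on the block }[j,j+1].
\end{equation}

\noindent\textbf{Step 3: the steering terms telescope.} Grouping the terms of
$S$ by blocks gives
\begin{equation}\label{eq:telescope}
  S+M^{-2}I=\sum_{j=1}^{2M-1}[j,j+1]\,(h_j-h_{j+1})+[2M-1,2M]\,h_{2M}.
\end{equation}
By~\eqref{eq:intersection}, $h_j$ commutes with $Q$, and
$h_jQ=[j]\Gamma_{\ell_j}Q$. For $j=1$ this holds because
$U_1U_1^\dagger=\Gamma_1$. On the range of $Q$, we bound~\eqref{eq:telescope}
by~\eqref{eq:allchecks}. On the range of $Q^\perp$, we use that each block
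of~\eqref{eq:telescope} is at most $I$. The result is
\[
  S+M^{-2}I\preceq3\,QFQ+h_{2M}Q+Q^\perp .
\]
For every vector $v$ we have $\|F_AQv\|\le\|F_Av\|+\|Q^\perp v\|$, so
$QF_AQ\preceq2F_A+2Q^\perp$. The same holds for $F_B$. Also
$h_{2M}Q\preceq h_{2M}Q_B=\Theta$. Hence
\[
  S+M^{-2}I\preceq6F+13Q^\perp+\Theta .
\]
Taking expectations and comparing with~\eqref{eq:deviation} proves the lemma.
\end{proof}

The constants in the lemma do not depend on $m$. A player pays the same penalty
whether one check fails or many do, and a single break anywhere along the chain
is detected with constant probability. For this reason the errors do not
accumulate.

\begin{lemma}[Continuity]\label{lem:continuity}
If every $U_k$ and $V_k$ is replaced by an isometry within distance $\eta$ of
it, then $R_A$ and $R_B$ change by at most $3m\eta$, and $\Theta$ changes by at
most $6m\eta$.
\end{lemma}

\begin{proof}
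Work one block at a time. Each of $U_kU_k^\dagger$ and $h_j$ changes by at most
$2\eta$, and each $F_k$ by at most $4\eta$. So $S_A$, $F_A$, and $Q_A$ change by
at most $2\eta$, $4m\eta$, and $2m\eta$, and likewise for Bob. Substitute these
bounds into~\eqref{eq:payoffs} and into the definition of $\Theta$.
\end{proof}

\section{An Impossibility for Arbitrary Memory and Signaling}\label{sec:lower}

\subsection{Overview and main ideas}

\begin{theorem}[Communication barrier]\label{thm:main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let
$n\ge n_0$, $0<\eps\le1/120$, and
\[
  \kappa=\min\bigl\{n,\ \sqrt n\,\eps^{-1/4}\bigr\}.
\]
If a protocol finds an $\eps$-CCE with probability at least $2^{-c\kappa}$ in
every $n$-qubit game, then its cost is at least $2^{c\kappa}$.
\end{theorem}

By Lemma~\ref{lem:equilibria}, players who can find an equilibrium can tell a
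complete chain from a broken one. Three ideas show that this is expensive.

\paragraph{Idea 1: a protocol is a low-degree polynomial.}
We give the players Gaussian matrices whose correlation is proportional to an
array $Z$. The acceptance probability of a cheap protocol is then close to a
low-degree polynomial in $Z$. This polynomial is bounded on \emph{all}
contractions, including those that are far from any chain.

\paragraph{Idea 2: extra structure around a chain is invisible.}
A chain prescribes $Z_{k+1}$ on the single vector $x_k\otimes x_k$. We may extend
it to a few more directions. There is room for $2^K$ mutually orthogonal copies
of such an extension, so noticing one of them is as hard as an unstructured
search.

\paragraph{Idea 3: one extension contains many chains.}
The same linear maps send $v^{\otimes r}\otimes v^{\otimes r}$ to
$v^{\otimes2r}$ for every $v\in\R^2$. Turning $v$ by an exponentially small angle
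makes its last tensor power almost orthogonal to the original one. An extension
of a complete chain is therefore exponentially close to an extension of a broken
chain, and a bounded polynomial of low degree cannot separate the two.

\subsection{Protocols as polynomials}

Fix $0<\lambda<1$. For a contraction $Z$, define random matrices
$X_k\in\R^{N\times\dim\mathcal Y_k}$ and $Y_k\in\R^{N\times D}$ as follows. The
$i$-th rows of $X_k$ and $Y_k$, written as column vectors $u$ and $u'$, are
jointly Gaussian, each is standard, and $\E[u'u^\top]=\lambda Z_k$. These pairs
are independent for different $(i,k)$. The owner of level $k$ receives $X_k$,
and the other player receives $Y_k$.

\begin{lemma}[Gaussian lifting]\label{lem:lift}
Suppose that each player maps her matrices measurably to one of finitely many
inputs, and that the players then run a protocol of cost $C$ after which Alice
accepts or rejects. Let $\acc(Z)$ be the overall acceptance probability. For
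every $q$ there is a real polynomial $P$ of degree at most $q$ in the entries of
$Z$ such that
\[
  |\acc(Z)-P(Z)|\le4^C\lambda^q\qquad\text{for every contraction }Z .
\]
\end{lemma}

\begin{proof}
List Alice's entries as a vector $\alpha$ and Bob's as a vector $\beta$. Each is
a standard Gaussian vector, whatever $Z$ is. The matrix
$\Sigma=\E[\alpha\beta^\top]$ is a direct sum of copies of the matrices
$\lambda Z_k$ and their transposes. It is linear in $Z$, and
$\|\Sigma\|\le\lambda$.

By Lemma~\ref{lem:factor}, $\acc(Z)=\E\langle f(\alpha),g(\beta)\rangle$, where
$f$ and $g$ are bounded by $2^C$ and do not depend on $Z$. The $r$-th term
of~\eqref{eq:hermite} is a homogeneous polynomial of degree $r$ in $Z$, of
absolute value at most $\lambda^r\|\hat f_r\|\|\hat g_r\|$. Let $P$ be the real
part of the sum of the terms with $r\le q$. By the Cauchy--Schwarz inequality,
the remaining terms contribute at most $\lambda^q\cdot2^C\cdot2^C$.
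\end{proof}

When $\lambda$ is close to $1$, the matrices are close to an encoding of $Z$.

\begin{lemma}[Approximate encoding]\label{lem:encoding}
Let $\delta=2^{-K/100}$ and $\lambda=1-\delta^4$, with $K$ sufficiently large.
For every contraction $Z$, with probability at least $1-e^{-K}$ there are real
isometries $(U,V)$ that encode $Z$ and satisfy
\[
  \|X_k/\sqrt N-U_k\|\le2\delta^2,\qquad
  \|Y_k/\sqrt N-V_k\|\le2\delta^2\qquad(1\le k\le K).
\]
\end{lemma}

\begin{proof}
Define isometries into $\mathcal Y_k\oplus\R^D$ by
\[
  J_k=\begin{pmatrix}I\\0\end{pmatrix},\qquad
  J_k'=\begin{pmatrix}Z_k^\top\\(I-Z_kZ_k^\top)^{1/2}\end{pmatrix},
  \qquad\text{so that }J_k'^\top J_k=Z_k .
\]
With independent standard Gaussian matrices $G_k$ and $G_k'$ having $N$ rows, we
may realize the inputs as
\[
  X_k=G_kJ_k,\qquad Y_k=\lambda G_kJ_k'+\sqrt{1-\lambda^2}\,G_k' .
\]
Each of $G_k$ and $G_k'$ has at most $2D^2=2^{4K+3}$ columns.
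Apply~\eqref{eq:singular} with $t=2^{2K}$ and take a union bound. With
probability at least $1-e^{-K}$, all singular values of all the matrices
$G_k/\sqrt N$ and $G_k'/\sqrt N$ are within $4\cdot2^{-K/2}$ of $1$. In that case
$G_k/\sqrt N$ is within $4\cdot2^{-K/2}$ of the isometry $\widetilde G_k$ in its
polar decomposition. The isometries $U_k=\widetilde G_kJ_k$ and
$V_k=\widetilde G_kJ_k'$ encode $Z$. The stated bounds follow from
$\sqrt{1-\lambda^2}\le\sqrt2\,\delta^2$, since $1-\lambda$ and $2^{-K/2}$ are
both $o(\delta^2)$.
\end{proof}

\subsection{Low-degree polynomials cannot see the end of a chain}

The group $\mathrm O(D)^K$ acts on arrays by
\[
  (O\cdot Z)_1=O_1Z_1,\qquad
  (O\cdot Z)_k=O_kZ_k(O_{k-1}\otimes O_{k-1})^\top\quad(k\ge2).
\]
This action is linear and preserves the norm. It is transitive on the complete
chains, and also on the broken chains.

\begin{theorem}[Degree bound]\label{thm:degree}
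Let $K$ be sufficiently large. Let $P$ be a real polynomial of degree at most $q$
on arrays that is invariant under $\mathrm O(D)^K$ and satisfies $|P|\le2$ on
contractions. Then its values on complete and on broken chains differ by at most
$q^2\,2^{-K/5}$.
\end{theorem}

We fix such a polynomial $P$ for the rest of this subsection.

\begin{definition}[Extensions]
Let $Z$ be a complete or broken chain on $x_1,\dots,x_K$. An array $Z+E$ is an
\emph{extension} of $Z$ if $E$ is a contraction with $E_1=0$, and there are
subspaces $W_k\subseteq x_k^\perp$ of dimension at most $2^K$ such that, for
$k\ge2$, the range of $E_k$ lies in $W_k$ and its row space lies in
\begin{equation}\label{eq:rowspace}
  (x_{k-1}\otimes W_{k-1})\oplus(W_{k-1}\otimes x_{k-1})
  \oplus(W_{k-1}\otimes W_{k-1}).
\end{equation}
\end{definition}

\begin{lemma}[Extensions are invisible]\label{lem:extension}
Every extension $Z+E$ of a chain $Z$ is a contraction, and
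$|P(Z+E)-P(Z)|\le8q^2\,2^{-K}$.
\end{lemma}

\begin{proof}
Let $r=2^K$. Since $D-1\ge r\,2^K$, there are
$O^{(1)},\dots,O^{(r)}\in\mathrm O(D)^K$ such that, for each $k$, the matrices
$O_k^{(i)}$ fix $x_k$ and the $r$ subspaces $O_k^{(i)}W_k$ are mutually
orthogonal. Then $O^{(i)}\cdot Z=Z$. For $s\in\{0,1\}^r$, put
\[
  Z(s)=Z+\sum_{i=1}^rs_i\;O^{(i)}\cdot E .
\]
At each level, the summands have mutually orthogonal ranges.
By~\eqref{eq:rowspace}, they also have mutually orthogonal row spaces. Each has
norm at most $1$, so $Z(s)$ is a contraction. If $s$ has a single $1$, in
position $i$, then $Z(s)=O^{(i)}\cdot(Z+E)$. In particular $Z+E$ is a
contraction.

Symmetrizing $s\mapsto P(Z(s))$ gives a univariate polynomial $u$ of degree at
most $q$ with $|u(j)|\le2$ for $j=0,\dots,r$. We have $u(0)=P(Z)$ and, by
invariance, $u(1)=P(Z+E)$. Let $\gamma=\max_{[0,r]}|u'|$. Then
$|u|\le2+\gamma/2$ on $[0,r]$, and Markov's inequality gives
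$\gamma\le(2q^2/r)(2+\gamma/2)$. If $q^2\le r/2$, this implies
$|u(1)-u(0)|\le\gamma\le8q^2/r$. Otherwise $8q^2/r>4$ and there is nothing to
prove.
\end{proof}

\begin{lemma}[Nearby arrays have nearby values]\label{lem:lipschitz}
If $Z,Z'$ are contractions with $\|Z-Z'\|\le\theta\le1$, then
$|P(Z)-P(Z')|\le6q^2\sqrt\theta$.
\end{lemma}

\begin{proof}
Let $s=\sqrt\theta>0$. For $t\in[-1,1]$, the three arrays
\[
  tZ,\qquad tZ',\qquad(1-s)Z+t(Z'-Z)/s
\]
are contractions. By Markov's inequality, the derivative of $P$ along each of
these segments is at most $2q^2$ in absolute value. Go from $Z$ to $(1-s)Z$ along
the first, then to $(1-s)Z'$ along the third, and then to $Z'$ along the second.
Each of the three moves changes $t$ by at most $s$.
\end{proof}

\begin{lemma}[Two nearby extensions]\label{lem:close}
Let $\theta=2\sqrt K\,2^{-K/2}$, with $K$ sufficiently large. Some extension of a
complete chain is within distance $\theta$ of some extension of a broken chain.
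\end{lemma}

\begin{proof}
\textbf{Step 1: maps that square every vector.} For $1\le k<K$, let $\Sym_k$ be
the space of symmetric tensors in $(\R^2)^{\otimes2^{k-1}}$. Its dimension is
$2^{k-1}+1$, and we identify it isometrically with a subspace of $\R^D$. It
contains the unit vectors
\[
  v_k(\phi)=(\cos\phi,\sin\phi)^{\otimes2^{k-1}} .
\]
Put $w_{k+1}(\phi)=v_k(\phi)\otimes v_k(\phi)\in\mathcal Y_{k+1}$.

A symmetric tensor is symmetric in each half of its indices, so $\Sym_k$ is
naturally a subspace of $\Sym_{k-1}\otimes\Sym_{k-1}\subseteq\mathcal Y_k$ for
$2\le k<K$. Let $\mu_k:\mathcal Y_k\to\R^D$ be the orthogonal projection onto
this subspace, followed by its identification with $\Sym_k\subseteq\R^D$. Then
$\|\mu_k\|\le1$. For every $\phi$ we have $\mu_kw_k=v_k$ and
$\mu_k^\top v_k=w_k$, and hence
\begin{equation}\label{eq:split}
  \mu_k=v_kw_k^\top+(I-v_kv_k^\top)\,\mu_k\,(I-w_kw_k^\top).
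\end{equation}
Take $x_k=v_k(\phi)$, and let $W_k$ be the orthogonal complement of $x_k$ in
$\Sym_k$. The space~\eqref{eq:rowspace} is then the orthogonal complement of
$w_k(\phi)$ in $\Sym_{k-1}\otimes\Sym_{k-1}$. So the second term
of~\eqref{eq:split} meets the conditions on $E_k$ in an extension, for every
$\phi$.

\noindent\textbf{Step 2: the two arrays.} Fix a unit vector $e\in\R^D$, and let
$w'$ be the component of $w_K(0)$ orthogonal to $w_K(\theta)$. Define
\begin{align*}
  Z^{+}&=\bigl(v_1(0),\ \mu_2,\dots,\mu_{K-1},\ e\,w_K(0)^\top\bigr),\\
  Z^{-}&=\bigl(v_1(\theta),\ \mu_2,\dots,\mu_{K-1},\ e\,w'^\top\bigr).
\end{align*}
By Step~1 with $\phi=0$, the array $Z^+$ extends the complete chain on
$v_1(0),\dots,v_{K-1}(0),e$, with $E_K=0$. By Step~1 with $\phi=\theta$, the
array $Z^-$ extends the broken chain on $v_1(\theta),\dots,v_{K-1}(\theta),e'$,
where $e'$ is any unit vector orthogonal to $e$. Here $W_K=\R e$ and
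$E_K=e\,w'^\top$. This is allowed because $w'$ lies in
$\Sym_{K-1}\otimes\Sym_{K-1}$ and is orthogonal to $w_K(\theta)$.

\noindent\textbf{Step 3: their distance.} The first entries differ by at most
$\theta$. The last entries differ by
\[
  |\langle w_K(0),w_K(\theta)\rangle|=(\cos\theta)^{2^{K-1}}
  \le\exp(-2^{K-2}\theta^2)=e^{-K}\le\theta .
\]
All other entries agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Pass from a complete chain to $Z^+$, then to $Z^-$, and then to a broken chain.
By the three lemmas, $P$ changes by at most
\[
  16q^2\,2^{-K}+6q^2\bigl(2\sqrt K\bigr)^{1/2}\,2^{-K/4},
\]
which is at most $q^2\,2^{-K/5}$ for large $K$.
\end{proof}

\subsection{From equilibria to polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the parameters.} Let $M$ be the largest power of two with
\[
  M\le\min\{(120\eps)^{-1/2},\ n/20\},
\]
and let $m$ be the largest odd integer with $m^2\le n/(20M)$. Both exist for
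$n\ge20$. Define $K,D,N$ by~\eqref{eq:parameters}. A strategy in
$\mathcal G(U,V)$ has
\[
  \log_2M+5Km\le M+10Mm^2\le n
\]
qubits. We pad it to $n$ qubits with qubits that the payoffs ignore. Since
$m\ge\frac13\sqrt{n/(20M)}$, we have
\begin{equation}\label{eq:Klarge}
  K\ge Mm\ge\sqrt{nM}/14 .
\end{equation}
Thus $K=\Omega(\kappa)$ and $n\le196K^2$, and $K$ is as large as we wish when
$n_0$ is large. Let $\delta=2^{-K/100}$ and $\lambda=1-\delta^4$. It suffices to
show that a protocol of cost $C$ that finds an $\eps$-CCE with probability
$\delta$ in every game has $C\ge2^{K/20}$.

\noindent\textbf{Step 2: a test on Gaussian inputs.} Fix finite $\delta^2$-nets
in the sets of real isometries of the relevant shapes. Given their Gaussian
matrices, the players replace each $X_k/\sqrt N$ and $Y_k/\sqrt N$ by a nearest
net point, $\widehat U_k$ or $\widehat V_k$, with ties broken in a fixed order.
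Each player now knows her own payoff in $\mathcal G(\widehat U,\widehat V)$, and
they run the protocol on this game. Bob measures the projector $Q_B$ of this game
on his output, and sends Alice the outcome and the system. She measures
$h_{2M}$, which she can do because she knows $\widehat V_K$. She accepts if both
measurements succeed.

This procedure has cost $C'=C+n+1$. It accepts with probability
$\Tr[\widehat\Theta\omega]$, where $\omega$ is the output of the protocol and
$\widehat\Theta$ is the final test of $\mathcal G(\widehat U,\widehat V)$.

\noindent\textbf{Step 3: the test separates the two kinds of chain.} Let $Z$ be a
chain, and suppose that the event of Lemma~\ref{lem:encoding} occurs. Each of the
normalized Gaussian matrices is then within $3\delta^2$ of its net. So
$(\widehat U,\widehat V)$ is within $\eta=5\delta^2$ of isometries $(U,V)$ that
encode $Z$.

If $Z$ is broken, Lemmas~\ref{lem:equilibria} and~\ref{lem:continuity} give
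$\|\widehat\Theta\|\le6m\eta$. If $Z$ is complete, then
$\omega\succeq\delta\omega'$ for an $\eps$-CCE $\omega'$ of
$\mathcal G(\widehat U,\widehat V)$. By Lemma~\ref{lem:continuity}, $\omega'$ is
an $(\eps+6m\eta)$-CCE of $\mathcal G(U,V)$. Since $60\eps\le1/(2M^2)$, the two
lemmas give
\[
  \Tr[\widehat\Theta\omega]\ge\delta\Tr[\widehat\Theta\omega']
  \ge\delta\Bigl(\frac1{2M^2}-366\,m\eta\Bigr).
\]
We now include the failure probability $e^{-K}$ and use $m,M\le K$. For large
$K$,
\begin{equation}\label{eq:gap}
  \acc(Z)\ge\frac{\delta}{3K^2}\ \text{ on complete chains},\qquad
  \acc(Z)\le31K\delta^2\ \text{ on broken chains}.
\end{equation}

\noindent\textbf{Step 4: the degree must be large.} Apply Lemma~\ref{lem:lift}
with $q=\lceil\delta^{-4}(2C'+K)\rceil$, so that $4^{C'}\lambda^q\le e^{-K}$.
Average the resulting polynomial over $\mathrm O(D)^K$. The average is invariant,
has degree at most $q$, and is bounded by $1+e^{-K}\le2$ on contractions.
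By~\eqref{eq:gap}, its values on complete and on broken chains differ by at least
$\delta/(4K^2)$ for large $K$. Theorem~\ref{thm:degree} gives
\[
  q\ge\frac{\delta^{1/2}\,2^{K/10}}{2K},\qquad\text{and so}\qquad
  2C'+K+1\ge\delta^4q\ge\frac{2^{0.055K}}{2K}.
\]
Since $C'=C+n+1$ and $n\le196K^2$, it follows that $C\ge2^{K/20}$ for large $K$.
\end{proof}

\paragraph{Consequence for uncoupled dynamics.}
Because the theorem tolerates a small success probability, it covers the last
iterate, the time average, and any other average of the play, even with weights
that depend on the game.

\begin{corollary}[Barrier for physical dynamics]\label{cor:dynamics}
Let $n,\eps,\kappa,c$ be as in Theorem~\ref{thm:main}, and let $2nbT<2^{c\kappa}$.
For all physical dynamics that send $b$ systems per player per round, there is an
$n$-qubit game in which no convex combination of $\omega_1,\dots,\omega_T$ is an
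$\eps$-CCE.
\end{corollary}

\begin{proof}
The players draw a shared uniform $t\in\{1,\dots,T\}$, run the dynamics, and
output their round-$t$ strategies in place of sending them. They send dummy
qubits from then on. This is a protocol of cost $2nbT$. Its output
$\frac1T\sum_t\omega_t$ dominates $\frac1T$ times any convex combination of the
$\omega_t$. If the corollary failed, the protocol would find an $\eps$-CCE with
probability $1/T\ge2^{-c\kappa}$ in every game, contrary to
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Tightness]\label{rem:tight}
Alice can describe $R_A$ to accuracy $\eps/2$ in operator norm with
$O(16^n(n+\log(1/\eps)))$ bits. Bob can then compute a Nash equilibrium of the
approximate game and send Alice her strategy. So for $2^{-n}\le\eps\le n^{-2}$,
the communication complexity of finding an $\eps$-CCE is $2^{\Theta(n)}$. For
classical games, Proposition~\ref{prop:classical} gives the bound
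$O(n^2/\eps^2)$. At constant accuracy we do not know whether the exponent
$\sqrt n$ is optimal.
\end{remark}

\section{Free Copies Overcome the Barrier}\label{sec:free}

We now turn to Definition~\ref{def:free} and show that one free copy per round
gives the same regret, up to a constant factor, as matrix multiplicative weights
with full descriptions.

\begin{theorem}[Regret with free copies]\label{thm:free}
Let $0\preceq R_A\preceq I$ act on $H_A\otimes H_B$, with dimensions $d_A$ and
$d_B$, and let $T\ge1$. There is a time-dependent rule for Alice as in
Definition~\ref{def:free}, with a memory of dimension $d_Ad_B^{T-1}$, such that
for all states $\sigma_1,\dots,\sigma_T$ of Bob,
\begin{equation}\label{eq:regret}
  \max_\rho\sum_{t=1}^T\Tr\bigl[R_A\bigl((\rho-\rho_t)\otimes\sigma_t\bigr)\bigr]
  \le\sqrt{T\ln d_A}.
\end{equation}
If both players of an $n$-qubit game use such rules, then
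$\frac1T\sum_t\rho_t\otimes\sigma_t$ is a $\sqrt{n/T}$-CCE.
\end{theorem}

The proof uses the following theorem, with entropies measured in nats.

\begin{theorem}[Fawzi and Renner~\cite{FR15}]\label{thm:FR}
For every state $\tau_{AXY}$ there is a channel $\mathcal R$ from $X$ to $AX$
such that $\tau'=(\mathcal R\otimes\mathrm{id}_Y)(\tau_{XY})$ satisfies
$\|\sqrt\tau\sqrt{\tau'}\|_1\ge e^{-I(A:Y|X)/2}$.
\end{theorem}

By the Fuchs--van de Graaf inequality~\cite{FG99} and $1-e^{-x}\le x$, the same
state satisfies
\begin{equation}\label{eq:recovery}
  \tfrac12\|\tau-\tau'\|_1\le\sqrt{I(A:Y|X)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $\sigma_{<t}=\sigma_1\otimes\dots\otimes\sigma_{t-1}$. We first find
channels $\Lambda_t$ from $H_B^{\otimes(t-1)}$ to $H_A$ such that
$\rho_t=\Lambda_t(\sigma_{<t})$ satisfies~\eqref{eq:regret}. We then implement
all of them with one copy of each $\sigma_t$.

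\noindent\textbf{Step 1: a known prior.} Let $(\rho,\sigma_1,\dots,\sigma_T)$ be
drawn from a finitely supported distribution, and define the state
\[
  \tau_{AB_1\cdots B_T}=\E\,[\rho\otimes\sigma_1\otimes\dots\otimes\sigma_T].
\]
Let $I_t=I(A:B_t\,|\,B_1\cdots B_{t-1})$. The state is separable, so the
conditional entropy of $A$ given $B_1\cdots B_T$ is nonnegative. The chain rule
then gives
\[
  \sum_{t=1}^TI_t=I(A:B_1\cdots B_T)\le\ln d_A .
\]
Apply Theorem~\ref{thm:FR} with $X=B_1\cdots B_{t-1}$ and $Y=B_t$, and let
$\Lambda_t=\Tr_X\circ\,\mathcal R$. Tracing out $X$ in~\eqref{eq:recovery} shows
that $\E[\rho\otimes\sigma_t]$ and $\E[\Lambda_t(\sigma_{<t})\otimes\sigma_t]$
are within trace distance $\sqrt{I_t}$. Since $0\preceq R_A\preceq I$,
\begin{equation}\label{eq:bayes}
  \E\sum_{t=1}^T\Tr\bigl[R_A\bigl((\rho-\Lambda_t(\sigma_{<t}))
      \otimes\sigma_t\bigr)\bigr]
  \le\sum_{t=1}^T\sqrt{I_t}\le\sqrt{T\ln d_A}.
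\end{equation}

\noindent\textbf{Step 2: removing the prior.} The left side of~\eqref{eq:bayes}
is affine in the distribution. It is also affine and continuous in the tuple
$(\Lambda_1,\dots,\Lambda_T)$, which ranges over a compact convex set. By the
minimax theorem~\cite{Fan53}, one tuple satisfies the bound for all finitely
supported distributions. Point masses give~\eqref{eq:regret}.

\noindent\textbf{Step 3: keeping the environment.} By Stinespring's
theorem~\cite{Sti55}, there are isometries
$J_t:H_B^{\otimes(t-1)}\to H_A\otimes\mathcal E$ with
$\Lambda_t(X)=\Tr_{\mathcal E}[J_tXJ_t^\dagger]$, where one space $\mathcal E$ of
dimension $d_Ad_B^{T-1}$ serves for all $t\le T$. Alice uses $\mathcal E$ as her
memory and maintains the state
\[
  \xi_t=J_t\,\sigma_{<t}\,J_t^\dagger .
\]
Its marginal on $H_A$ is $\Lambda_t(\sigma_{<t})$, as required. To update it, she
applies a channel that inverts $J_t$ on its range, appends the received copy of
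$\sigma_t$, and applies $J_{t+1}$.

Dividing the two players' regret bounds by $T$ gives the last statement.
\end{proof}

\begin{remark}[Where the two models part]\label{rem:part}
Steps~1 and~2 do not use free copies. Taking all $\sigma_t$ equal and $t$ uniform,
they give a single channel that turns $\lceil n/\eps^2\rceil$ copies of any
unknown state into one copy of an $\eps$-best response to it. One response is
therefore cheap in every $n$-qubit game. Step~3 needs Alice to still hold $H_A$
when she inverts $J_t$, and under Definition~\ref{def:physical} that system has
gone to Bob. Corollary~\ref{cor:dynamics} shows that no physical procedure can
replace this step with polynomial overhead.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

In classical two-player games, uncoupled players reach an approximate coarse
correlated equilibrium in a number of rounds that is linear in the bit length of
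an action. Quantum players can do the same if strategies are copied for free
(Theorem~\ref{thm:free}). If they are not, then all uncoupled dynamics that
exchange polynomially many qubits per round need $2^{\Omega(\sqrt n)}$ rounds in
the worst case at accuracy $1/120$, and $2^{\Omega(n)}$ rounds at accuracy
$n^{-2}$ (Corollary~\ref{cor:dynamics}). Memory, entanglement, and signaling do
not remove this barrier. Two questions remain.

\paragraph{The exponent at constant accuracy.}
Our bounds leave a gap between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. The square
root arises because, for $M=1$, a strategy holds about $K/2$ hidden vectors, and
each needs $\Theta(K)$ qubits to stay hidden. Chain games cannot give more, since
they are described by $2^{O(K)}$ numbers. Is there a protocol of cost $2^{o(n)}$
for every fixed $\eps$?

\paragraph{Games with more structure.}
Our games are general-sum, and the argument uses penalties that one player pays
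and the other does not collect. A natural next class consists of the games that
are zero-sum apart from a private term depending on each player's own state.
Theorem~\ref{thm:free} shows that free copies lead quickly to approximate Nash
equilibria of these games, since the marginals of their approximate coarse
correlated equilibria form approximate Nash equilibria. We do not know whether
physical dynamics can do so as well.

\end{document}
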